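\documentclass[12pt]{article}

\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{prp}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\App}{\operatorname{App}}
\newcommand{\Esc}{\operatorname{Esc}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Aggregating Clustered Models Without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
Aggregation with a cluster counting penalty averages the least squares fits on all subsets of $M$ covariates, favoring subsets that form few connected clusters in a graph. In practice the average is replaced by the output of a Metropolis chain that adds or drops one covariate at a time. We show that this output need not approximate the aggregate. Even for an orthogonal design the chain can take exponential time to mix, and approximating the aggregate by any method is NP-hard. We then prove that the output satisfies the structured oracle inequality all the same. For a suitably weighted penalty, any graph of degree at most $\Delta$ and any well conditioned design, it pays a price of order $s\log\Delta+k\log M$ for $s$ covariates in $k$ clusters. This takes $M^{2+\varepsilon}$ iterations, times the logarithm of the signal to noise ratio, and the exponent $2$ cannot be lowered. The nonzero coefficients may be arbitrarily small. With geometric cooling the guarantee extends to Gaussian designs having only order $s\log\Delta+k\log M$ observations.

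\section{Introduction}

In linear regression with $M$ candidate covariates, not knowing which $s$ of them matter costs about $s\log M$ times the noise variance. The cost is lower when the relevant covariates lie close together. Suppose that they form $k$ connected clusters in a known graph of degree at most $\Delta$, as pixels do in an image or mutations do along a protein. Counting such sets shows that the cost falls to
\begin{align}
\label{rate}
s\log\Delta+k\log M .
\end{align}
The logarithm of the dimension is now paid only once per cluster.

\cite{percival} proposed a direct way to use this information. He added the number of clusters to the penalty in the exponentially weighted aggregate of \cite{leung} and \cite{rigollet}, and gave oracle inequalities for the result. The aggregate is a sum of $2^M$ terms, so in his experiments it is replaced by an average along a Metropolis chain. The chain knows nothing about clusters except through its acceptance probability: it proposes to toggle one covariate, chosen uniformly. We ask whether the estimate that this chain actually returns obtains the benefit of the structure.

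There is reason for doubt. Deciding how to join important covariates into few clusters is a Steiner tree problem, and a chain that has joined them badly cannot easily start again. Moreover, Metropolis chains are known to fail on some planted problems that simple algorithms solve \citep{cmz}.

Existing guarantees for such chains in regression go through the mixing time, and concern priors that charge order $\log M$ for every covariate. \cite{ywj} proved rapid mixing of a chain with additions, deletions and swaps when the influential coefficients exceed the threshold for individual detection, or the signal is negligible. \cite{pollard} treated an aggregation estimator using a chain that can jump to a preliminary estimate, and \cite{zhou} obtained faster mixing with informed proposals. \cite{gamarnik} analyzed a local search, also under a lower bound on the coefficients. Structure, however, is useful mainly when the coefficients are too small to be detected one by one. In that regime the known algorithms are specially designed. \cite{huang} studied the complexity~\eqref{rate} and gave a greedy method that searches over connected blocks. \cite{hegde} reached the corresponding sample size in nearly linear time by calling an approximation algorithm for prize collecting Steiner trees.

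In this paper we show that the plain chain attains the rate~\eqref{rate}, once covariates and clusters are given the appropriate weights in the prior. The number of iterations required is essentially $M^2$. We also show that mixing cannot be the explanation. In the same setting the mixing time can be exponential in $M$, and the aggregate that the chain was meant to compute is NP-hard to approximate.

Our starting point is the principle of \cite{liu} that a reversible chain quickly becomes locally stationary even if it mixes slowly. They applied it to independent sets and to weak recovery in spiked matrix and block models. The main work here is to show that a pattern with large loss can be repaired locally. Each repair takes place in a connected window of $O(\log M)$ covariates and can be carried out with at most one extra cluster at any moment. The size of the window makes the running time polynomial, and the single extra cluster makes the exponent $2$.

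Section~\ref{setting} defines the estimator and the algorithm. Section~\ref{theory} states and discusses the results, Section~\ref{applications} applies them to lattices and Gaussian designs, and Section~\ref{conclusion} concludes. The proofs are in the appendices.

\section{Aggregation with the Cluster Counting Penalty}
\label{setting}

\subsection{Settings and the Aggregate Estimator}

We observe an $n\times M$ matrix $X=[x_1,\ldots,x_M]$ and a response
\begin{align}
y=\mu+\xi,\qquad \xi\sim N(0,\sigma^2I_n),
\end{align}
where $\mu\in\mathbb{R}^n$ is arbitrary. All norms are Euclidean and are not divided by $n$. A \emph{pattern} is a subset $p$ of $\{1,\ldots,M\}$. Let $X_p$ be the corresponding submatrix, $\hb_p$ the least squares estimate of minimum norm supported in $p$, and $r_p=y-X\hb_p$ its residual. We write
\begin{align}
\Loss(p)=\|X\hb_p-\mu\|^2,\qquad \App(p)=\min_{\supp(\beta)\subseteq p}\|X\beta-\mu\|^2 .
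\end{align}

The covariates are the vertices of a graph $G$ with degrees at most $\Delta$, where $\Delta\geq3$. The \emph{clusters} of $p$ are the connected components of the subgraph induced on $p$, and $c(p)$ is their number. Percival's single linkage count, with distance $d$ and cutoff $h$, is obtained by joining $i$ and $j$ whenever $d(i,j)\leq h$. Put $\lambda=\log M$ and define the complexity of a pattern as
\begin{align}
D(p)=|p|\log\Delta+c(p)\lambda .
\end{align}
Note that $D(p\cup q)\leq D(p)+D(q)$.

The prior of \cite{percival} is a function of $|p|+c(p)$. It therefore still charges each covariate the unstructured price, and he remarks that the two terms need not be weighted equally. We fix $\eta\in(0,1/10]$ and $K\geq2000/\eta$, and use the weights
\begin{align}
a=K\log\Delta,\qquad b=(1+3\eta)\lambda .
\end{align}
For a working noise level $\tau>0$, the energy of a pattern, its weight, and the aggregate are
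\begin{align}
\label{aggregate}
U(p)=\frac{\|r_p\|^2}{4\tau^2}+a|p|+b\,c(p),\qquad
\nu(p)=\frac{e^{-U(p)}}{\sum_qe^{-U(q)}},\qquad
\hb^{\,\mathrm{agg}}=\sum_p\nu(p)\hb_p .
\end{align}
The usual factor $e^{-|p|/2}$ is absorbed in $a$.

\subsection{Computation}

We use the algorithm of \cite{rigollet} and \cite{percival} without change. Start from $p_0=\emptyset$. Given $p_t=p$, choose a covariate $v$ uniformly and let $q=p\sd\{v\}$. Set $p_{t+1}=q$ with probability $\min\{1,e^{U(p)-U(q)}\}$, and $p_{t+1}=p$ otherwise. After a burn-in of $T_0$ iterations, report
\begin{align}
\label{output}
\hb^{\,\mathrm{mc}}=\frac1T\sum_{t=T_0}^{T_0+T-1}\hb_{p_t}.
\end{align}

For $n<M$ we combine this with simulated annealing \citep{kirk}. Let $j_0\geq0$ be the least integer with $2^{j_0}\tau^2\geq\|y\|^2$. The \emph{cooled algorithm} starts from $\emptyset$ and runs one stage of $\lceil M^{2+8\eta}\rceil$ iterations with $\tau^2$ replaced by $2^j\tau^2$, for each of $j=j_0,\ldots,0$ in turn. Each stage begins where the last one ended. It then runs a final stage of the same length at level $\tau$ and reports the average of the fits in that stage.

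\section{Theoretical Properties}
\label{theory}

We use a restricted eigenvalue condition that involves only clustered patterns.

\begin{asm}
\label{design}
There are $\kappa\geq1$ and $R\in(0,\infty]$ such that
\begin{align}
\kappa^{-1}\|\beta\|^2\leq\|X\beta\|^2\leq\|\beta\|^2
\end{align}
whenever $\supp(\beta)$ is contained in a pattern $p$ with $D(p)\leq R$.
\end{asm}

\begin{asm}
\label{tuning}
$\tau^2\geq C_0\sigma^2$ and $M\geq\Delta^{C_0}$, where $C_0$ is a sufficiently large constant depending only on $\eta$, $K$ and $\kappa$.
\end{asm}

If $M<\Delta^{C_0}$, then~\eqref{rate} is of order $s\log M$ and offers no gain over sparsity alone. Below, $C,C_1,C_2,\ldots$ denote constants, at least $1$, that depend only on $\eta$, $K$ and $\kappa$. In particular they do not depend on the graph.

\subsection{Well Conditioned Designs}

\begin{prp}
\label{main}
Suppose that Assumption~\ref{design} holds with $R=\infty$, and that Assumption~\ref{tuning} holds. Let
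\begin{align}
T_0\geq M^{2+8\eta}\log\left(3+\|\mu\|^2/\tau^2\right),\qquad T\geq M^{2+8\eta}.
\end{align}
Then, with probability at least $1-M^{-3}$ over the noise,
\begin{align}
\label{oracle}
\E\left[\|X\hb^{\,\mathrm{mc}}-\mu\|^2\,\middle|\,y\right]\leq
\min_{S}\left\{(1+M^{-\eta})\App(S)+C\tau^2\big(D(S)+\log M\big)\right\},
\end{align}
where the minimum is over all patterns. The right side also bounds the average of $\E[\Loss(p_t)+\tau^2D(p_t)/C\mid y]$ over $T_0\leq t<T_0+T$.
\end{prp}

The last statement says that the individual models visited are, on average, accurate, sparse and clustered.

\subsection{High Dimensional Designs}

\begin{prp}
\label{cooled}
Suppose that Assumptions~\ref{design} and~\ref{tuning} hold, and let $S$ be a pattern with
\begin{align}
R\geq C\left(\App(S)/\tau^2+D(S)+\log M\right).
\end{align}
For noise in an event of probability at least $1-M^{-3}$, the following holds with conditional probability at least $1-(j_0+2)M^{-3}$. Every pattern $p$ visited in the final stage of the cooled algorithm satisfies $D(p)+D(S)\leq R$ and
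\begin{align}
\Loss(p)+\tau^2D(p)\leq C\left\{\App(S)+\tau^2\big(D(S)+\log M\big)\right\}.
\end{align}
By convexity, the right side also bounds the loss of the reported average.
\end{prp}

\subsection{Lower Bounds}

The exponent $2$ in Proposition~\ref{main} is exact.

\begin{prp}
\label{quadratic}
Let $X=I_M$ and suppose that Assumption~\ref{tuning} holds. Let $S$ be a connected set of $\lceil\log M\rceil$ vertices, and let $\mu_i$ equal $\tau\sqrt{\eta\log M}$ on $S$ and $0$ elsewhere. With probability at least $1-M^{-\eta}$, the chain selects no element of $S$ in its first $M^2$ iterations. In that event every average of those iterates has loss at least $\eta\tau^2\log^2M$.
\end{prp}

For this signal the right side of~\eqref{oracle} is at most $C\tau^2\log\Delta\log M$. Next we show that Proposition~\ref{main} does not come from convergence to the aggregate.

\begin{prp}
\label{hard}
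Let $X=I_M$ and $\Delta=6$. Fix $\eta$ and $\tau\geq\sigma>0$, and let $K$ also exceed a sufficiently large absolute constant. There is $\delta_0>0$ for which the following hold.
\begin{enumerate}
\item[(i)] For arbitrarily large $N$ and every $M\in[N\log N,N^2]$, there are a graph $G$ and a mean $\mu$ with $3N$ nonzero entries such that, with probability tending to one, the mixing time of the chain is at least $M^{\delta_0N}$.
\item[(ii)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm with input $(G,y)$ returns, for every $G$ and $\mu$ and with probability at least $3/4$, a vector $\widetilde\beta$ with
\begin{align}
\|\widetilde\beta-\hb^{\,\mathrm{agg}}\|^2\leq\delta_0\sigma^2\big(D(\supp(\mu))+\log M\big).
\end{align}
\end{enumerate}
\end{prp}

For $M=\lceil N\log N\rceil$ the bound in (i) is exponential in $M$. In (ii) the probability includes the noise, so the hardness applies to data drawn from the model.

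\subsection{Discussion of the Results}

For an orthogonal design and a product prior, $\nu$ is a product measure and the aggregate has a closed form. The difficulty in Proposition~\ref{hard} is thus created by cluster counting alone. Take $\tau^2=C_0\sigma^2$ and $X=I_M$. Letting $T\to\infty$ in Proposition~\ref{main} shows that the aggregate satisfies~\eqref{oracle} as well. In polynomial time, therefore, the chain comes within a large multiple of the statistical rate of the aggregate, because both are that close to $\mu$. Coming within a small multiple is NP-hard.

The proof has two parts. We call a set of toggles an \emph{escape} if it lies in a small connected window, lowers the energy by somewhat more than $\log M$, and can be performed without raising the energy by much more than $\log M$ along the way. The first part shows that over about $M^2$ iterations the chain is seldom at a pattern that has an escape. It combines the entropy argument of \cite{liu} with a comparison by paths in the manner of \cite{dsc}.

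The second part is deterministic, and shows that a pattern with few escapes satisfies the oracle inequality. Following \cite{huang}, we cover the comparison pattern by connected pieces of logarithmic size. A pattern that underfits is improved by adding one piece. Overfitting is harder to undo. A pattern may reach the important covariates through long detours, and dropping a covariate from a detour splits a cluster. We show that adding one piece allows many nearby detours to be dismantled in turn. Exchanges of this general kind are familiar from local search for Steiner trees and forests \citep{imase,gross}, and the factor $1/2$ in our Lemma~\ref{cells} is in the spirit of the bridge lemma of \cite{byrka}. Those exchanges may involve distant parts of the solution, whereas ours must be small and connected and must have a low energy barrier.

Proposition~\ref{main} is not a general fact about structured priors. For the ancestor counting penalty, also considered by \cite{percival}, the same chain can miss the oracle rate for exponentially long under an orthogonal design. We give an example in Appendix~\ref{entry}.

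\section{Applications}
\label{applications}

\subsection{Lines and Lattices}

The simulations of \cite{percival} use a line and a square lattice with cutoff $h=3$, which give $\Delta=6$ and $\Delta=28$. Let $X=I_M$ and $\tau^2=C_0\sigma^2$, and let $\mu$ be supported in a pattern with at most $s$ covariates and $k$ clusters, where $1\leq k\leq s$. Proposition~\ref{main} bounds the loss by a constant times $\sigma^2(s+k\log M)$. This class of means contains a subspace of dimension $s$ and all $k$-sparse vectors. The standard lower bounds \citep[see][]{rigollet} then show that the rate is minimax whenever $k\leq M^{1-\varepsilon}$ for a fixed $\varepsilon>0$. The algorithm uses neither $s$ nor $k$.

\subsection{Gaussian Designs}

Let $X$ have independent $N(0,4/(9n))$ entries, and put $R=n/200$. If $|p|\leq n/16$, the singular values of $X_p$ lie in $[1/3,1]$ except with probability $2e^{-n/32}$ \citep[Theorem II.13]{davidson}. By Equation~\eqref{kraft} below, at most $2e^{3R}$ patterns have $D(p)\leq R$. Assumption~\ref{design} therefore holds with $\kappa=9$, except with probability $4e^{-n/64}$.

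Suppose that $\mu=X\beta$, where $\beta$ has $s\geq1$ nonzero entries in $k$ clusters, and that Assumption~\ref{tuning} holds. If
\begin{align}
n\geq C(s\log\Delta+k\log M),
\end{align}
then by Proposition~\ref{cooled} the cooled algorithm estimates both $X\beta$ and $\beta$ with squared error at most $C\tau^2(s\log\Delta+k\log M)$. For bounded degree and $k\leq M^{1-\varepsilon}$ this is the sample size of \cite{hegde}; see \cite{barik} for lower bounds. For example, one cluster of $\log M$ covariates on a lattice is estimated from order $\log M$ observations. The unstructured theory asks for order $\log^2M$.

\section{Conclusion}
\label{conclusion}

Oracle inequalities for aggregation are usually proved for the exact average, with the Markov chain regarded as a numerical device. For the cluster counting penalty the exact average is out of reach, but the chain has an oracle inequality of its own, which takes hold after essentially $M^2$ iterations.

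Our constants are large and we have not tried to reduce them, so the results determine rates and exponents and should not be read as advice on tuning. The algorithm of \cite{hegde} also remains faster. We do not know whether cooling is necessary when $n<M$, or whether a similar result holds for the chain that toggles overlapping groups.

\appendix

\section{Proofs of the Oracle Inequalities}

Assumption~\ref{tuning} is in force throughout this appendix. The constant $C$ may change from line to line, and never depends on $C_0$. By taking $C_0$ large we may assume that $a\leq\eta\lambda$ and that $C\Delta\lambda^2\leq M^{\eta/8}$ for each of the finitely many values of $C$ that occur.

\subsection{Counting and Escapes}

A connected set of $m$ vertices can be toured from any of its vertices by a walk of $2m-2$ steps. So at most $\Delta^{2m-2}$ such sets contain a given vertex. A pattern is determined by its clusters, and hence
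\begin{align}
\label{kraft}
\sum_p\Delta^{-3|p|}M^{-c(p)}\leq\exp\Big(\sum_{m\geq1}\Delta^{-m-2}\Big)\leq2 .
\end{align}

Set
\begin{align*}
\ell=\lfloor\eta\lambda/a\rfloor,\qquad L=\lceil48\lambda/a\rceil ,
\end{align*}
so that $\eta\lambda/(2a)\leq\ell\leq L\leq49\lambda/a\leq\lambda$ and $L\geq8$. A nonempty set of vertices is \emph{local} if it is contained in a connected set of at most $3L$ vertices. The number of local sets that contain a given vertex is at most
\begin{align}
\label{local}
\sum_{m\leq3L}2^m\Delta^{2m-2}\leq\Delta^{9L}\leq M^{441/K}\leq M^{\eta/4}.
\end{align}

An \emph{escape} from $p$ is a local set $F$ with the following two properties.
\begin{enumerate}
\item[(E1)] Starting from $p$, the elements of $F$ can be toggled one at a time, in some order, so that the energy never exceeds $U(p)+(1+5\eta)\lambda$.
\item[(E2)] $U(p\sd F)\leq U(p)-(1+2\eta)\lambda$.
\end{enumerate}
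Let $\Esc(p)$ be the number of escapes from $p$. We keep separate track of single toggles with a very large gain. With $\gamma(p,v)=U(p)-U(p\sd\{v\})$, define
\begin{align}
J(p)=\sum_v\gamma(p,v)\mathbf{1}\{\gamma(p,v)\geq4\lambda\},\qquad B(p)=\Delta\lambda^2\Esc(p)+J(p).
\end{align}

\subsection{The Chain Sees Few Escapes}

Fix $y$. Let $P$ be the transition matrix, so that $\nu(p)P(p,q)=\min\{\nu(p),\nu(q)\}/M$ whenever $p$ and $q$ differ in one covariate. Let $\rho_t$ be the law of $p_t$ and $H_t=\KL(\rho_t\|\nu)$.

\begin{lem}
\label{chain}
For any initial law, $H_t$ is nonincreasing, and for every $T\geq1$,
\begin{align}
\frac1T\sum_{t<T}\E B(p_t)\leq1+M^{2+6\eta}\,\frac{H_0+1}{T}.
\end{align}
\end{lem}

\begin{proof}
By detailed balance, the divergence of the law $\rho_t(p)P(p,q)$ on pairs $(p,q)$ from the law $\rho_{t+1}(q)P(q,p)$ equals $H_t-H_{t+1}$. This proves the first claim. Let $\rho=T^{-1}\sum_{t<T}\rho_t$ and $\rho'=\rho P$, and put $Q(p,q)=\rho(p)P(p,q)$ and $Q'(p,q)=\rho'(q)P(q,p)$. Joint convexity of the divergence gives $\KL(Q\|Q')\leq H_0/T$.

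We first bound $J$. Let $\phi(p,q)$ equal $(U(p)-U(q))/2$ if $U(p)-U(q)\geq4\lambda$, and $0$ otherwise. Then $\E_Q\phi=\E_\rho J/(2M)$. A pair of neighbors with $\phi>0$ has $Q'(p,q)=\rho'(q)e^{-2\phi(p,q)}/M$, so $\E_{Q'}e^\phi\leq1+M^{-2}$. The inequality $\E_Q\phi\leq\KL(Q\|Q')+\log\E_{Q'}e^\phi$ yields
\begin{align}
\label{Jbound}
\E_\rho J\leq2MH_0/T+2/M .
\end{align}

Now let $f=\sqrt{\rho/\nu}$. The sum of squared differences between the square roots of two laws is at most their divergence, and at most their $\ell_1$ distance. We compare $Q(p,q)$ with $Q'(p,q)$, and then $Q'(p,q)$ with $Q(q,p)$. Since $\|\rho-\rho'\|_1\leq2/T$, we get
\begin{align}
\label{dirichlet}
\mathcal{E}:=\sum_{p,q}\nu(p)P(p,q)\big(f(p)-f(q)\big)^2=\sum_{p,q}\Big(\sqrt{Q(p,q)}-\sqrt{Q(q,p)}\Big)^2\leq\frac{2H_0+4}{T}.
\end{align}
For each escape $F$ from $p$, fix a path $p=q_0,\ldots,q_m=p\sd F$ as in (E1). Since $m\leq3L$,
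\begin{align*}
f(p)^2\leq2f(q_m)^2+6L\sum_{j=1}^m\big(f(q_{j-1})-f(q_j)\big)^2 .
\end{align*}
Multiply by $\nu(p)$. Using (E2) for the first term and (E1) for the others,
\begin{align*}
\rho(p)\leq2M^{-1-2\eta}\rho(q_m)+6LM^{2+5\eta}\sum_{j=1}^m\nu(q_{j-1})P(q_{j-1},q_j)\big(f(q_{j-1})-f(q_j)\big)^2 .
\end{align*}
Sum over all pairs $(p,F)$. By~\eqref{local}, a given endpoint $q_m$ arises from at most $M^{1+\eta/4}$ pairs. A given step $(q_{j-1},q_j)$, toggling $v$ say, arises from at most $M^{\eta/2}$ pairs, because $F$ and $p\sd q_j$ are both local sets containing $v$. Therefore
\begin{align*}
\E_\rho\Esc\leq2M^{-7\eta/4}+6LM^{2+11\eta/2}\mathcal{E}.
\end{align*}
Multiplying by $\Delta\lambda^2$ and using~\eqref{Jbound} and~\eqref{dirichlet} completes the proof.
\end{proof}

\subsection{An Exchange Argument}

The next lemma finds, in any tree with few marked vertices, a large supply of removable parts. Each part can be removed once a single marked vertex next to it has been given another connection.

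\begin{lem}
\label{cells}
Let $\mathcal{T}$ be a tree with a nonempty set $Z$ of vertices called terminals, and root it at a terminal. The other vertices can be partitioned into connected cells $Y$, each with an adjacent terminal called its anchor and with a subset $Y^\circ\subseteq Y$, so that:
\begin{enumerate}
\item[(i)] $\sum_Y|Y^\circ|\geq|\mathcal{T}|/2-|Z|$, where $|\mathcal{T}|$ is the number of vertices.
\item[(ii)] For any collection of cells, the union of their sets $Y^\circ$ can be deleted one vertex at a time so that, at every stage, each remaining component contains the root or the anchor of a cell in the collection.
\end{enumerate}
\end{lem}

\begin{proof}
The \emph{core} consists of the terminals and their ancestors. The rest of the tree falls into subtrees hanging from the core, which we call \emph{twigs}. A nonterminal core vertex is \emph{plain} if it has exactly one child in the core, and is a \emph{fork} if it has more. The leaves of the core are terminals, so there are fewer than $|Z|$ forks.

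We partition the core into paths, working upward from the leaves. The \emph{record} of a path is the length of its longest run of consecutive plain vertices. A terminal starts a new path. A plain vertex extends the path of its core child. A fork extends, among the paths of its core children, one with the smallest record so far.

We claim that the number of plain vertices is at most twice the sum of the final records. Suppose that a path has forks $f_1,\ldots,f_r$, which separate runs of lengths $u_0,\ldots,u_r\geq0$ in upward order. Let $m_j=\max(u_0,\ldots,u_j)$. Then
\begin{align*}
\sum_{j=0}^ru_j=m_r+\sum_{j=1}^r\min(m_{j-1},u_j)\leq m_r+\sum_{j=1}^rm_{j-1}.
\end{align*}
By the rule at forks, $m_{j-1}$ is at most the final record of another path, one that ends at a child of $f_j$. Different forks give different such paths. Summing over all paths proves the claim.

A twig that hangs from a terminal forms a cell $Y$ anchored at that terminal, with $Y^\circ=Y$. For each path that has nonterminal vertices, these vertices and the twigs hanging from them form a cell $Y$, anchored at the terminal that starts the path. Here $Y^\circ$ consists of those twigs and one longest run. By the claim, the sets $Y^\circ$ contain at least half of the vertices that are neither terminals nor forks. This gives (i).

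For (ii), first delete the twigs of the chosen cells, leaves first, which keeps the tree connected. Then delete each chosen run from its lower end upward. Consider at any stage a component that does not contain the root. The parent of its top vertex is a deleted plain vertex whose twigs are gone. The top vertex therefore lies on the same path as this parent, directly below the chosen run. The part of that path below the run is intact and contains the anchor.
\end{proof}

\begin{lem}
\label{exchange}
Suppose that Assumption~\ref{design} holds and $D(p)+D(S)\leq R$. Let $W=\sum_{v\in p\setminus S}\hb_{p,v}^{\,2}/(4\tau^2)$. Then
\begin{align}
\|X_S^Tr_p\|^2&\leq C\tau^2\big(D(S)+B(p)\big),\label{under}\\
D(p)&\leq C\big(D(S)+W+B(p)\big).\label{over}
\end{align}
\end{lem}

\begin{proof}
\emph{Pieces.} A tour of a spanning tree of a cluster of $S$ with $m$ vertices gives a list of at most $2m$ vertices, in which each appears at most $\Delta$ times. Cut each list into consecutive segments of length $\ell$, the last possibly shorter. This covers $S$ by $k$ connected subsets, called pieces, of size at most $\ell$. Each vertex is in at most $\Delta$ pieces, and
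\begin{align}
\label{pieces}
k\lambda\leq\big(2|S|/\ell+c(S)\big)\lambda\leq CD(S).
\end{align}
A connected set $A$ can be ordered so that every initial segment is connected. If we add $A\setminus p$ to $p$ in this order, there are never more than $c(p)+1$ clusters, and the residual sum of squares does not increase. When $|A|\leq\ell$ the energy thus stays at or below $U(p)+b+a\ell\leq U(p)+(1+4\eta)\lambda$, and (E1) holds. Call a piece $A$ \emph{active} if $A\setminus p$ is an escape. There are at most $\Delta\Esc(p)$ active pieces.

\emph{Proof of~\eqref{under}.} For $A\subseteq S$, adding $X_A^Tr_p$ to the coefficients on $A$ shows that
\begin{align*}
\|r_p\|^2-\|r_{p\cup A}\|^2\geq2\|X_A^Tr_p\|^2-\|X_AX_A^Tr_p\|^2\geq\|X_A^Tr_p\|^2 .
\end{align*}
If the piece $A$ is not active, then either $A\subseteq p$ and $X_A^Tr_p=0$, or (E2) fails. In both cases $\|X_A^Tr_p\|^2/(4\tau^2)\leq(2+6\eta)\lambda\leq3\lambda$. For a single $v\in S\setminus p$, the same display gives
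\begin{align*}
\frac{(x_v^Tr_p)^2}{4\tau^2}\leq\gamma(p,v)+a+b\leq6\lambda+\gamma(p,v)\mathbf{1}\{\gamma(p,v)\geq4\lambda\}.
\end{align*}
We use the first bound for inactive pieces and the second on the union of the active pieces. This gives $\|X_S^Tr_p\|^2/(4\tau^2)\leq3k\lambda+6\lambda\ell\Delta\Esc(p)+J(p)$, and~\eqref{under} follows.

\emph{Light sets.} Call $F\subseteq p\setminus S$ \emph{light} if $\sum_{v\in F}\hb_{p,v}^{\,2}/(4\tau^2)\leq\eta\lambda$. The residual $r_p$ is orthogonal to the columns in $p$, so setting the coefficients on $F$ to zero raises the residual sum of squares by at most $\sum_{v\in F}\hb_{p,v}^{\,2}$. Hence
\begin{align}
\label{light}
\frac{\|r_q\|^2}{4\tau^2}\leq\frac{\|r_p\|^2}{4\tau^2}+\eta\lambda\qquad\text{if $F$ is light and $q\supseteq p\setminus F$.}
\end{align}
In a family of disjoint subsets of $p\setminus S$, at most $W/(\eta\lambda)$ are not light. Put
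\begin{align*}
g=\Esc(p)+W/(\eta\lambda).
\end{align*}

\emph{Terminals.} Fix a spanning tree of each cluster of $p$. There is a set $Z_0\subseteq p$ with $|Z_0|\leq|p|/L$ whose removal breaks these trees into components of size at most $L$. To find it, root the trees arbitrarily, mark a lowest vertex whose subtree has more than $L$ vertices, discard that subtree, and repeat. The terminals are the vertices of $Z_0\cup(p\cap S)$.

A cluster without terminals has at most $L$ vertices and misses $S$. If it is light, it is an escape. Indeed, by~\eqref{light}, deleting it leaves first keeps the energy at or below $U(p)+\eta\lambda$, and the final energy is at most $U(p)+\eta\lambda-b$. So there are at most $g$ clusters without terminals.

\emph{Bundles.} Apply Lemma~\ref{cells} to the trees of the other clusters. Every cell has at most $L$ vertices. A \emph{base} is a piece or a singleton from $Z_0$. Assign each cell to one base that contains its anchor. Group the cells assigned to each base into bundles of total size at most $2L$, all but one of them of size at least $L$. There are at most $k+2|p|/L$ bundles.

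Consider a bundle with base $A$, and let $F^\circ$ be the union of its sets $Y^\circ$. It contains no terminals, so it is disjoint from both $A$ and $S$. Suppose that $F^\circ$ is light and $|F^\circ|\geq L/16$. We claim that $F=(A\setminus p)\cup F^\circ$ is an escape.

The set $F$ is local, since $A$ and the cells of the bundle form a connected set of at most $\ell+2L$ vertices. Add $A\setminus p$ as above, and then delete $F^\circ$ as in Lemma~\ref{cells}(ii). Throughout the deletions, every part of a tree that is cut off from its root contains a vertex of $A$, and $A$ is connected. So there are never more than $c(p)+1$ clusters. By~\eqref{light} the energy never exceeds $U(p)+(1+5\eta)\lambda$. The final energy is below this level by at least $a|F^\circ|\geq3\lambda\geq(2+7\eta)\lambda$, which gives (E2) and proves the claim.

Different bundles have disjoint sets $F^\circ=F\cap p$. It follows that at most $g$ bundles have $|F^\circ|\geq L/16$.

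\emph{Proof of~\eqref{over}.} By Lemma~\ref{cells}(i),
\begin{align*}
\frac{|p|-gL}{2}-|S|-\frac{|p|}{L}\leq\sum_{\text{bundles}}|F^\circ|\leq\Big(k+\frac{2|p|}{L}\Big)\frac{L}{16}+2Lg .
\end{align*}
Since $L\geq8$, this gives
\begin{align}
\label{size}
|p|\leq4|S|+kL+10Lg .
\end{align}
A piece that meets three or more clusters of $p$ is active, because adding it lowers the energy by at least $2b-a\ell$. Any piece meets at most $\ell$ clusters. A cluster that misses $S$ either meets $Z_0$ or has no terminals. Hence
\begin{align}
\label{count}
c(p)\leq2k+\ell\Delta\Esc(p)+|p|/L+g .
\end{align}
Finally, $48\lambda/K\leq L\log\Delta\leq49\lambda/K$. Combining~\eqref{pieces}, \eqref{size} and~\eqref{count} gives~\eqref{over}.
\end{proof}

\subsection{From Escapes to Loss}

Let $\Pi_p$ be the projection onto the span of the columns in $p$, and $\widetilde\Pi_p$ the projection onto the span of these columns and $\mu$. Let $\Omega$ be the event that
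\begin{align}
\|\widetilde\Pi_p\xi\|^2\leq16\sigma^2\big(D(p)+\lambda\big)\qquad\text{for all }p.
\end{align}
Since $\E\exp(\|\widetilde\Pi_p\xi\|^2/(4\sigma^2))\leq2^{(|p|+1)/2}$, Markov's inequality and~\eqref{kraft} show that $\Omega$ fails with probability at most $2\sqrt2M^{-4}\leq M^{-3}$. For the rest of this appendix we fix the noise in $\Omega$, and all probabilities refer to the chain.

\begin{lem}
\label{loss}
Suppose that Assumption~\ref{design} holds and $D(p)+D(S)\leq R$. Then
\begin{align}
\Loss(p)+\tau^2D(p)/C\leq\App(S)+C\tau^2\big(D(S)+\lambda+B(p)\big).
\end{align}
\end{lem}

\begin{proof}
Let $q=p\cup S$ and $\Lambda=D(S)+\lambda+B(p)$. Put $z_1=\|X\hb_p-\Pi_q\mu\|^2$ and $z_2=\|\Pi_q\mu-\Pi_S\mu\|^2$. By Pythagoras,
\begin{align*}
\Loss(p)=\App(S)+z_1-z_2 .
\end{align*}
We have $X\hb_p-\Pi_q\mu=\Pi_q\xi-\Pi_qr_p$ and $\|\Pi_qr_p\|^2\leq\kappa\|X_q^Tr_p\|^2=\kappa\|X_S^Tr_p\|^2$. So~\eqref{under} gives
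\begin{align*}
z_1\leq C\tau^2\Lambda+32\sigma^2D(p).
\end{align*}
Write $\Pi_S\mu=X\beta$ with $\supp(\beta)\subseteq S$. The vector $\hb_p-\beta$ is supported in $q$ and agrees with $\hb_p$ outside $S$. Thus $4\tau^2W\leq\kappa\|X\hb_p-X\beta\|^2\leq2\kappa(z_1+z_2)$, and~\eqref{over} gives $\tau^2D(p)\leq C_1(\tau^2\Lambda+z_1+z_2)$. Adding these relations, we find that $z_2$ cancels:
\begin{align*}
\Loss(p)+\tau^2D(p)/C_1\leq\App(S)+\tau^2\Lambda+2z_1\leq\App(S)+C\tau^2\Lambda+64\sigma^2D(p).
\end{align*}
The last term is absorbed on the left when $C_0\geq128C_1$.
\end{proof}

Define $V(p)=\Loss(p)/\tau^2+D(p)+\lambda$. The next lemma needs no condition on the design.

\begin{lem}
\label{stable}
For every pattern $q$ we have $\log(1/\nu(q))\leq CV(q)$. If the chain starts from $q$, then with probability at least $1-M^{-4}$ it satisfies $V(p_t)\leq C_2V(q)$ for all $t\leq M^3$.
\end{lem}

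\begin{proof}
We have $\|r_p\|^2-\|\xi\|^2=\Loss(p)+2\xi^T(\mu-X\hb_p)$. The last term is at most $\Loss(p)/2+32\sigma^2(D(p)+\lambda)$ in absolute value. Let $U_0=U-\|\xi\|^2/(4\tau^2)$ and take $C_0\geq8/\eta$. Then $U_0(p)\leq CV(p)$, and since $\eta<1/8$,
\begin{align*}
U_0(p)-\eta V(p)\geq a|p|+b\,c(p)-2\eta\big(D(p)+\lambda\big)\geq3|p|\log\Delta+c(p)\lambda-2\eta\lambda .
\end{align*}
By~\eqref{kraft},
\begin{align*}
\sum_p\frac{\nu(p)}{\nu(q)}e^{\eta V(p)}\leq2M^{2\eta}e^{U_0(q)}\leq e^{CV(q)} .
\end{align*}
The left side is at least $1/\nu(q)$, which proves the first claim. Stationarity gives $P^t(q,p)\leq\nu(p)/\nu(q)$, so $\E e^{\eta V(p_t)}\leq e^{CV(q)}$ for all $t$. As $V(q)\geq\lambda$, Markov's inequality and a union bound give the second claim with $C_2=(C+8)/\eta$.
\end{proof}

\subsection{Proofs of Propositions~\ref{main} and~\ref{cooled}}

Fix $S$, and let $\omega=\App(S)/\tau^2+D(S)+\lambda$ and $T_1=\lceil M^{2+7\eta}\rceil$. By Lemma~\ref{loss},
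\begin{align}
\label{VB}
V(p)\leq C_3\big(\omega+B(p)\big)\qquad\text{whenever }D(p)+D(S)\leq R .
\end{align}

\begin{proof}[Proof of Proposition~\ref{main}]
By Lemma~\ref{stable} and~\eqref{VB},
\begin{align*}
H_t\leq\E\log(1/\nu(p_t))\leq C\big(\omega+\E B(p_t)\big).
\end{align*}
Average this over $T_1$ consecutive times, and apply Lemma~\ref{chain} to the chain started from $\rho_t$. Since $H_t$ is nonincreasing,
\begin{align*}
H_{t+T_1}\leq C\big(\omega+1+M^{-\eta}(H_t+1)\big)\leq C\omega+H_t/e .
\end{align*}
Also $H_0\leq CV(\emptyset)=C(\|\mu\|^2/\tau^2+\lambda)$, and the burn-in contains at least $\log(3+\|\mu\|^2/\tau^2)$ blocks of length $T_1$. Therefore $H_{T_0}\leq C\omega$. Applying Lemma~\ref{chain} once more,
\begin{align*}
\frac1T\sum_{t=T_0}^{T_0+T-1}\E B(p_t)\leq1+CM^{-2\eta}\omega .
\end{align*}
Insert this in Lemma~\ref{loss} and use $CM^{-2\eta}\leq M^{-\eta}$. Since $S$ was arbitrary, we obtain the second statement of the proposition. The first follows by convexity of the loss.
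\end{proof}

\begin{proof}[Proof of Proposition~\ref{cooled}]
Write $V_j$ and $B_j$ for $V$ and $B$ with $\tau^2$ replaced by $2^j\tau^2$. The lemmas hold at each level with the same constants, and~\eqref{VB} holds with the same $\omega$. Put $\omega'=5C_2C_3\omega$, and suppose that $R\geq2C_2\omega'+\omega$. We claim that a stage at level $j$ which starts with $V_j\leq2\omega'$ ends with $V_j\leq\omega'$, except with probability $3M^{-4}$.

A stage has at most $M^3$ steps. By Lemma~\ref{stable}, $V_j\leq2C_2\omega'$ throughout the stage except with probability $M^{-4}$, and then~\eqref{VB} applies to every pattern visited. Divide the stage into blocks of length $T_1$. Suppose that a block starts from a pattern with $V_j\leq2C_2\omega'$. By Lemmas~\ref{chain} and~\ref{stable}, the average of $B_j$ over the block has expectation at most $1+CM^{-\eta}\omega\leq2\omega$. So with probability at least $1/2$ the block contains a pattern with $B_j\leq4\omega$.

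There are at least $M^\eta/2$ blocks. By the Markov property, the chance that all of them start with $V_j\leq2C_2\omega'$ and none contains such a pattern is at most $2^{-M^\eta/2}\leq M^{-4}$. Hence, except with probability $2M^{-4}$, the stage reaches a pattern with $V_j\leq5C_3\omega$. Applying Lemma~\ref{stable} from the first such time proves the claim.

Since $\mu=\widetilde\Pi_\emptyset y-\widetilde\Pi_\emptyset\xi$, we have $\|\mu\|^2\leq2\|y\|^2+32\sigma^2\lambda$. So $V_{j_0}(\emptyset)\leq3\lambda\leq\omega'$. As $V_{j-1}\leq2V_j$, the claim applies to each stage in turn, and the final stage starts with $V_0\leq\omega'$. By Lemma~\ref{stable}, $V_0\leq C_2\omega'$ throughout that stage except with probability $M^{-4}$. Adding the failure probabilities completes the proof.
\end{proof}

\section{Proofs of the Lower Bounds}

Here $X=I_M$, so that
\begin{align}
\label{identity}
\frac{\nu(q)}{\nu(\emptyset)}=\exp\Big(\sum_{i\in q}\frac{y_i^2}{4\tau^2}-a|q|-b\,c(q)\Big).
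\end{align}

\subsection{The Time to Find a Cluster}
\label{entry}

\begin{proof}[Proof of Proposition~\ref{quadratic}]
We have $P^t(\emptyset,p)\leq\nu(p)/\nu(\emptyset)$, and $\nu(p)P(p,q)\leq\nu(q)/M$ for $q\neq p$. Given $y$, the probability that $p_t$ misses $S$ and $p_{t+1}$ meets $S$ is therefore at most
\begin{align}
\label{flow}
\frac1M\sum_{v\in S}\ \sum_{q:\,q\cap S=\{v\}}\frac{\nu(q)}{\nu(\emptyset)} .
\end{align}
Use~\eqref{identity}, the bound $y_i^2\leq2\mu_i^2+2\xi_i^2$, and $\tau^2\geq2\sigma^2$. Each term then has expectation at most $M^{\eta/2}2^{|q|}e^{-a|q|-bc(q)}$. Sum separately over the cluster that contains $v$ and over the rest of $q$. The first sum is at most $e^{-b}\sum_{m\geq1}\Delta^{2m-2}2^me^{-am}\leq e^{-b}$, and the second is at most $2$ by~\eqref{kraft}. The probability of meeting $S$ within $M^2$ steps is thus at most $2|S|M^{1+\eta/2}e^{-b}=2|S|M^{-5\eta/2}\leq M^{-\eta}$. An estimate that vanishes on $S$ has loss at least $\|\mu\|^2\geq\eta\tau^2\lambda^2$.
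\end{proof}

The same calculation gives the example for ancestor counting. Order the covariates along a directed path, and replace the penalty by $a$ times the number of ancestors of $q$, that is, by $a\max q$ (zero for $q=\emptyset$). Let $M$ be even, and let $\mu_i$ equal $\tau M^{1/4}$ on $S=\{i>M/2\}$ and $0$ elsewhere. The expectation of~\eqref{flow} is at most $3^Me^{\sqrt M/2-aM/2}\leq e^{-2M}$. With high probability the loss is then at least $\tau^2M^{3/2}/2$ for $e^M$ iterations. The oracle bound, evaluated at the full pattern, is of order $\tau^2aM$.

\subsection{Slow Mixing and Hardness}

\begin{proof}[Proof of Proposition~\ref{hard}]
Let $\delta>0$ be a small absolute constant, to be chosen below, and suppose that $a\geq20/\delta$. All estimates are for sufficiently large $N$.

\emph{Construction.} Let $\Gamma$ be a $3$-regular simple graph with $N$ vertices and independence number $\alpha$. Let $M\in[N\log N,N^2]$ and $m=\lceil9b/(11a)\rceil$. The graph $G$ has a \emph{hub} for each vertex of $\Gamma$ and two \emph{posts} for each edge. Each hub is joined to each of the six posts of its three edges through an \emph{arm}, a path of $m$ new vertices. A hub and its six arms form a \emph{star} with $6m+1$ vertices. This uses $M'=N(6m+4)\leq5Nb/a\leq M$ vertices, and we make the remaining vertices isolated. Let $S$ be the set of $3N$ posts, and let $\mu_i$ equal $\tau M$ on $S$ and $0$ elsewhere.

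By~\eqref{identity}, the isolated vertices are independent of the others under $\nu$. We therefore work with the marginal of $\nu$ on the first $M'$ vertices. With probability tending to one, the sum of $\xi_i^2$ over these vertices is at most $2\sigma^2M'$, and we assume this. Then $y_i\geq\tau M/2$ on $S$, and the patterns that omit a post have total weight at most $e^{-M^2/20}\nu(S)$. For $p\supseteq S$,
\begin{align}
\label{Phi}
0\leq\log\frac{\nu(p)}{\nu(S)}+b\,\Phi(p)\leq\frac{M'}2,\qquad\text{where }\ \Phi(p)=\frac ab|p\setminus S|+c(p)-3N .
\end{align}

\emph{Energy of a pattern.} Let $I(p)$ be the set of vertices of $\Gamma$ whose stars lie entirely in $p$. Let $e(p)$ be the number of edges of $\Gamma$ inside $I(p)$, and $u(p)$ the number of vertices of $p$ in the other stars. Build $p\supseteq S$ from $S$ one star at a time.

A full star adds at least $54/11$ to the first term of $\Phi$. It lowers the number of clusters by at most $5$ minus the number of neighboring full stars already added, since the two posts shared with such a neighbor are already joined. A partial star with $x$ selected vertices has $j\leq\min(5,x/m)$ complete arms. It lowers the number of clusters by at most $(j-1)_+\leq4x/(5m)$, and adds at least $9x/(11m)$ to the first term. Therefore $\Phi(p)\geq-|I(p)|/11+e(p)+u(p)/(55m)$, or equivalently
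\begin{align}
\label{three}
\Phi(p)+\frac{\alpha}{11}\geq\frac{\alpha-|I(p)|+e(p)}{11}+\frac{10}{11}e(p)+\frac{u(p)}{55m}.
\end{align}
All three terms on the right are nonnegative. In the other direction, let $p^*$ consist of the posts and the stars of a maximum independent set. Then $\Phi(p^*)=\alpha((6m+1)a/b-5)\leq-\alpha/11+7Na/b$.

Call $p$ \emph{regular} if $p\supseteq S$ and $\Phi(p)<-\alpha/11+\delta N$. By~\eqref{three}, a regular pattern satisfies
\begin{align}
\label{regular}
\big||I(p)|-\alpha\big|\leq11\delta N,\qquad e(p)\leq2\delta N,\qquad u(p)\leq55\delta mN .
\end{align}
By~\eqref{Phi} and $M'\leq\delta Nb/4$, for every choice of $p^*$,
\begin{align}
\label{rare}
\frac{\nu(\text{not regular})}{\nu(p^*)}\leq2^{M'}e^{M'/2+7Na-\delta Nb}+e^{7Na-M^2/20}\leq e^{-\delta Nb/2}.
\end{align}

\emph{Part (i).} For some absolute $\theta>0$ there are arbitrarily large $3$-regular bipartite graphs, with sides $A_1$ and $A_2$, in which every $A\subseteq A_1$ with $|A|\leq N/4$ has at least $(1+\theta)|A|$ neighbors \citep[see][]{hoory}. Take $\Gamma$ to be such a graph. Both sides are maximum independent sets, and $\alpha=N/2$. The difference
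\begin{align*}
\chi(p)=|I(p)\cap A_1|-|I(p)\cap A_2|
\end{align*}
changes by at most one in a step of the chain.

If $p$ is regular and $\chi(p)=0$, then $I(p)$ has at least $(1/4-6\delta)N$ vertices on each side. Expansion gives $e(p)\geq(2+\theta)(1/4-6\delta)N-N/2$, which contradicts~\eqref{regular} when $\delta$ is small. So $\{\chi=0\}$ contains no regular pattern. Each of the sets $\{\chi>0\}$ and $\{\chi<0\}$ contains a choice of $p^*$, and one of them has mass at most $1/2$. The stationary flow out of that set is at most $\nu(\chi=0)$, so by~\eqref{rare} its bottleneck ratio is at most $e^{-\delta Nb/2}$. The mixing time is at least one quarter of the reciprocal of this ratio \citep[Theorem 7.4]{levin}, and so at least $M^{\delta N/2}/4$.

\emph{Part (ii).} For some absolute $\varepsilon_0>0$ it is NP-hard to estimate the independence number of a $3$-regular graph to within $\varepsilon_0N$ \citep{chlebik}. Take $\delta<\varepsilon_0/24$. Given $\Gamma$, construct $G$ with $M=N^2$ and simulate $y$. Only polynomially many digits of $y$ are needed by a polynomial time algorithm.

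We have $\hb^{\,\mathrm{agg}}_i=w_iy_i$, where $w_i=\nu\{p:i\in p\}$. The sums below run over the $N'=(6m+1)N$ star vertices. By~\eqref{regular} and~\eqref{rare},
\begin{align*}
\Big|\frac{1}{6m+1}\sum_iw_i-\alpha\Big|=\Big|\E_\nu\Big[|I(p)|+\frac{u(p)}{6m+1}\Big]-\alpha\Big|\leq22\delta N .
\end{align*}
Since $N'\geq4N\lambda/a$ and $D(S)+\lambda\leq4N\lambda$, an algorithm as in (ii) with $\delta_0\leq\delta^4/a$ achieves $\|\widetilde\beta-\hb^{\,\mathrm{agg}}\|^2\leq\delta^4\sigma^2N'$. Let $\widetilde w_i$ be the point of $[0,1]$ nearest to $\widetilde\beta_i/y_i$. With probability tending to one, at most $\delta N'$ star vertices have $|y_i|\leq\delta\sigma$. Then, by the Cauchy--Schwarz inequality,
\begin{align*}
\sum_i|\widetilde w_i-w_i|\leq\delta N'+\frac{\sqrt{N'}\,\|\widetilde\beta-\hb^{\,\mathrm{agg}}\|}{\delta\sigma}\leq2\delta N' .
\end{align*}
Thus $\sum_i\widetilde w_i/(6m+1)$ is within $24\delta N<\varepsilon_0N$ of $\alpha$ with probability at least $2/3$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
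\end{proof}

\end{document}
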